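\documentclass[journal]{IEEEtran}

\usepackage{cite,amssymb,amsmath}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seccor}[secthm]{Corollary}
\newtheorem{seclem}[secthm]{Lemma}
\newtheorem{secrem}[secthm]{Remark}
\newtheorem{secsasm}[secthm]{Standing Assumption}

\newcommand{\bR}{{\mathbb R}}
\newcommand{\cD}{{\mathcal D}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\def\red{\hfill $\lhd$}

\allowdisplaybreaks[4]

\title{A Short Proof of the Controller Reduction Theorem for Generalized Differential $H_\infty$-Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of Kawano's theorem on controller reduction by generalized differential (GD) $H_\infty$-balancing. The theorem concerns plants with an odd drift, a constant input matrix, and a linear output, for which two coupled Riccati inequalities have constant positive definite solutions satisfying a spectral radius condition. If the discarded characteristic values are small enough, the truncated controller achieves an explicit $L_2$-gain on the full-order plant. If the inequalities have a positive decay margin, it also achieves global exponential stability. First, we obtain three pointwise inequalities from two completions of squares. Next, we add instances of them to get a quadratic storage function for the closed loop. The main simplification is that one of the three inequalities bounds the input of the coprime representation directly. The proof also yields a slightly weaker truncation condition, a smaller gain bound, and an explicit decay rate.
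\end{abstract}

\section{Introduction}
A reduced-order controller is useful only if it still works on the full-order plant. For linear systems, $H_\infty$-balancing~\cite{MG:91}, which grew out of LQG balancing~\cite{JS:83}, decides this in advance from the discarded characteristic values. A priori bounds for other reduction procedures are given in~\cite{EJL:01} and, for parameter-varying systems, in~\cite{JEL:05}. The nonlinear theories~\cite{PF:97,YW:01} require solutions to Hamilton--Jacobi equations or inequalities. Building on generalized differential (GD) balancing~\cite{KS:15}, Kawano~\cite{Kawano:22} replaced these by matrix inequalities, for plants with a constant input matrix and a linear output. The main result of that paper, \cite[Theorem~4.4]{Kawano:22}, guarantees performance and stability under controller truncation when the drift is odd.\footnote{Theorem numbers and descriptions of proofs refer to the arXiv version of~\cite{Kawano:22}.}

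The only earlier proof that we know is the original one. It combines an output feedback synthesis theorem, a computation of Gramians for a coprime representation, an error bound for balanced truncation, and a gain estimate for the reduced-order loop \cite[Theorems~4.2, 4.7, 2.13, and Lemma~4.8]{Kawano:22}. Two steps are carried out by reference to the proofs of \cite[Lemma~9 and Theorem~4]{PF:97}. Stability needs a second version of the error bound, for nonzero initial states, and a passage from an integral estimate to exponential decay.

Our objective is to replace this sequence by one algebraic lemma. Two completions of squares give three pointwise inequalities, the last of which bounds the input of the coprime representation from above. Finding such a bound is the delicate step when Riccati equations are relaxed to inequalities. Here it comes first, and the synthesis estimate follows by adding two inequalities. We keep the estimates in differential form until the end, so that one quadratic function gives global existence, exponential decay, and the bound on the truncation error. No result on balancing or $H_\infty$ control is used as a black box. Under the Riccati and oddness hypotheses of~\cite{Kawano:22}, we obtain the full theorem with somewhat better constants.

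Two ideas are retained from earlier work. The first is to regard the truncation error of a coprime representation as a disturbance acting on the reduced-order loop, and to close the argument by a small-gain condition~\cite{MG:91,PF:97,Kawano:22}. The second is to remove one state at a time, with a storage function built from the sum and the difference of consecutive truncations. This device appears for linear systems in~\cite{Willems:02,SR:04,Redmann:19,BSF:20} and for odd nonlinear systems in~\cite{BVS:14,Kawano:22}.

Section~\ref{sec:main} states the theorem and the three lemmas behind it. Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes. The proofs are collected in the Appendix.

{\it Notation}:
We write $(a,b)$ for stacked column vectors, $|a|$ for the Euclidean norm, and $|a|_M^2:=a^\top Ma$. The symbols $\succ$ and $\succeq$ refer to the usual order on symmetric matrices. The Jacobian matrix of $f$ is $\partial f$. The matrix $E_k:=\diag\{I_k,0\}\in\bR^{n\times n}$ is the projection onto the first $k$ coordinates. The norms of $L_2[0,T]$ and $L_2=L_2[0,\infty)$ are $\|\cdot\|_T$ and $\|\cdot\|$. Solutions are locally absolutely continuous, and relations involving time derivatives hold almost everywhere.

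\section{Generalized Differential $H_\infty$-Balancing}\label{sec:main}
We first recall the setting of~\cite{Kawano:22} and state the result. We then give the inequalities from which it follows.

\subsection{Generalized Differential Riccati Inequalities}
The plant is
\begin{align}
G:\left\{\begin{array}{l}
\dot x=f(x)+B(u+w_u),\\
y=Cx+w_y,\\
z=(u,Cx),
\end{array}\right.
\label{plant}
\end{align}
where $f:\bR^n\to\bR^n$ is continuously differentiable, $B\in\bR^{n\times m}$, $C\in\bR^{p\times n}$, and $w=(w_u,w_y)$ is the disturbance. Fix $\gamma>1$ and $\varepsilon\ge0$, and put $\beta:=\sqrt{1-\gamma^{-2}}\in(0,1)$. The following conditions are those of \cite[Theorem~4.2]{Kawano:22}.

\begin{secsasm}\label{asm}
There are matrices $P\succ0$, $Q\succ0$, and $R(x)\succeq0$ such that $\lambda_{\max}(PQ)<\gamma^2$ and, for every $x\in\bR^n$,
\begin{align}
&-R(x)\preceq N(x)\preceq0,\label{ricP}\\
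&\partial f(x)Q+Q\partial f(x)^\top+\varepsilon Q\nonumber\\
&\quad-\beta^2QC^\top CQ+BB^\top\preceq-\gamma^{-2}QR(x)Q,\label{ricQ}
\end{align}
where
\begin{align*}
N(x):={}&P\partial f(x)+\partial f(x)^\top P+\varepsilon P\\
&-\beta^2PBB^\top P+C^\top C.
\end{align*}
\red
\end{secsasm}

As in~\cite{Kawano:22}, we work throughout in \emph{GD $H_\infty$-balanced coordinates}, that is,
\begin{align*}
P=Q=\Pi:=\diag\{\pi_1,\dots,\pi_n\},
\end{align*}
with characteristic values $\gamma>\pi_1\ge\dots\ge\pi_n>0$. The usual linear balancing transformation achieves this. It preserves Assumption~\ref{asm} and the oddness of the drift.

\subsection{Controller Reduction}
Let $1\le r<n$. Denote by $f_1$ and $B_1$ the first $r$ rows of $f$ and $B$, by $C_1$ the first $r$ columns of $C$, and by $\Pi_1$ the leading $r\times r$ block of $\Pi$. The reduced-order controller of~\cite{Kawano:22} is
\begin{align}
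K_r:\left\{\begin{array}{l}
\dot x_{cr}=f_1(x_{cr},0)-\beta^2B_1B_1^\top\Pi_1x_{cr}\\
\hspace{7mm}+(\Pi_1^{-1}-\gamma^{-2}\Pi_1)^{-1}C_1^\top(y-C_1x_{cr}),\\
u=-B_1^\top\Pi_1x_{cr}.
\end{array}\right.
\label{controller}
\end{align}
Its interconnection with~\eqref{plant} is written $\Gamma(G,K_r)$. The discarded part is measured by
\begin{align*}
\rho_r:=2\sum_{k=r+1}^n\sigma_k,\qquad
\sigma_k:=\frac{\beta\pi_k}{\sqrt{1+\beta^2\pi_k^2}}.
\end{align*}

\begin{secthm}\label{thm:main}
In addition to Assumption~\ref{asm}, suppose that
\begin{enumerate}
\renewcommand{\theenumi}{\Roman{enumi}}
\item $f(-x)=-f(x)$ for every $x\in\bR^n$;
\item $\theta:=\rho_r(\gamma+\beta^{-1})<1$.
\end{enumerate}
Then, for every initial state and every $w\in L_2$, the solution of $\Gamma(G,K_r)$ exists on $[0,\infty)$. Moreover:
\begin{enumerate}
\item if $x(0)=0$ and $x_{cr}(0)=0$, then
\begin{align}
\|z\|\le\left(\gamma+\frac{(1+\gamma)\theta}{\beta(1-\theta)}\right)\|w\|;
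\label{gain}
\end{align}
\item if $w=0$, then for all $t\ge0$,
\begin{align*}
|(x(t),x_{cr}(t))|\le c\exp(-\varepsilon t/2)\,|(x(0),x_{cr}(0))|,
\end{align*}
where $c$ depends only on $\Pi$, $\gamma$, and $r$. In particular, the origin is globally exponentially stable (GES) if $\varepsilon>0$.\red
\end{enumerate}
\end{secthm}

The main theorem of~\cite{Kawano:22} follows by comparing constants. Its additional hypothesis $\pi_r>\pi_{r+1}$ is not needed.

\begin{seccor}[{\cite[Theorem~4.4]{Kawano:22}}]\label{cor:kawano}
In addition to Assumption~\ref{asm}, suppose that $f$ is odd and $\rho_r(1+\gamma\beta^{-1})<1$. Then, from the zero initial state, $\Gamma(G,K_r)$ satisfies
\begin{align}
\|z\|\le\beta^{-1}\frac{\beta\gamma+\rho_r(\gamma+\beta)}{\beta-\rho_r(\gamma+\beta)}\|w\|
\label{gainK}
\end{align}
for every $w\in L_2$. If $\varepsilon>0$ and $w=0$, its origin is GES.\red
\end{seccor}

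\begin{secrem}
As $\rho_r\to0$, the bound~\eqref{gain} tends to the design level $\gamma$, whereas~\eqref{gainK} tends to $\gamma/\beta$.\red
\end{secrem}

\subsection{Dissipation Inequalities for Theorem~\ref{thm:main}}
Introduce the diagonal matrices
\begin{align*}
X:=\beta^2\Pi,\quad S:=\Pi^{-1}+X,\quad Z:=\beta^2\gamma^2\Pi^{-1}-X.
\end{align*}
They are positive definite because $0<\pi_k<\gamma$, and they satisfy $X_{kk}=\sigma_k^2S_{kk}$. Put
\begin{align*}
F:=B^\top X,\quad H:=\begin{bmatrix}F\\ \beta C\end{bmatrix},\quad g(x):=f(x)-BFx.
\end{align*}
For a symmetric matrix $M$, define
\begin{align*}
L_M(a,b,\nu):={}&2(a-b)^\top M\big(g(a)-g(b)+B\nu\big)\\
&+\varepsilon|a-b|_M^2.
\end{align*}
The Riccati inequalities enter the proof only through the next lemma.

\begin{seclem}\label{lem:key}
Let $a,b\in\bR^n$ and $\nu\in\bR^m$. With $\delta:=a-b$ and $h:=(\nu-F\delta,\beta C\delta)$, we have
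\begin{align}
L_X(a,b,\nu)&\le|\nu|^2-|h|^2,\label{LX}\\
L_S(a,b,\nu)&\le|\nu|^2,\label{LS}\\
L_Z(a,b,\nu)&\le\gamma^2|h|^2-|\nu|^2.\label{LZ}
\end{align}
\red
\end{seclem}

To apply the lemma, set $\hat x:=(x_{cr},0)\in\bR^n$ and $v:=u+w_u+Fx$. Then $F\hat x=-\beta^2u$, and the plant and the controller are both expressed through $g$:
\begin{align}
\dot x&=g(x)+Bv,\label{loop1}\\
\dot{\hat x}&=E_r\big(g(\hat x)+\beta^2\gamma^2Z^{-1}C^\top(y-C\hat x)\big).\label{loop2}
\end{align}
Put $x_n:=x$, and drive the truncations of~\eqref{loop1} by the same signal $v$:
\begin{align}
\dot x_k=E_k\big(g(x_k)+Bv\big),\quad x_k(0)=0,\quad r\le k<n.
\label{chain}
\end{align}
Each $x_k(t)\in\bR^n$ lies in $\im E_k$. These auxiliary states do not act on the closed loop. For a function $V$ of the state of~\eqref{loop1}--\eqref{chain}, write
\begin{align*}
\cD V:=\dot V+\varepsilon V.
\end{align*}
The truncation error and the disturbance seen by the reduced-order loop are
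\begin{align}
e:=H(x-x_r),\quad d=(d_u,d_y):=(w_u,\beta w_y)+e.
\label{signals}
\end{align}

The next two lemmas hold on the interval of existence of any solution. The first estimates $e$ in terms of $v$. It is a differential form of the familiar error bound for balanced truncation.

\begin{seclem}\label{lem:chain}
Suppose that $f$ is odd, and let
\begin{align*}
V_k&:=|x_k-x_{k-1}|_X^2+\sigma_k^2|x_k+x_{k-1}|_S^2,\\
V&:=\rho_r\sum_{k=r+1}^n\frac{V_k}{2\sigma_k}.
\end{align*}
Then $\cD V\le\rho_r^2|v|^2-|e|^2$.\red
\end{seclem}

The second estimates $v$ and $z_r:=(u,Cx_r)$ in terms of $d$.

\begin{seclem}\label{lem:loop}
Suppose that $f(0)=0$, and let $\xi:=x_r-\hat x$ and $W:=|x_r|_X^2+|\xi|_Z^2$. Then
\begin{align}
\cD|\xi|_Z^2&\le|\gamma d_u+\gamma^{-1}u|^2+\gamma^2|d_y|^2-|v|^2,\label{Dxi}\\
\cD W&\le\gamma^2|(\beta d_u,d_y)|^2-\beta^2|z_r|^2.\label{DW}
\end{align}
\red
\end{seclem}

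A weighted sum of these three estimates eliminates $v$ and $z_r$. It gives a positive definite quadratic form $U$ with $\cD U\le\theta^2|d|^2-|e|^2$, from which Theorem~\ref{thm:main} follows.

\begin{secrem}\label{rem:compare}
The vectors $\nu$ and $h$ are the input and output increments of the right coprime representation used in~\cite{Kawano:22}. Inequalities~\eqref{LX} and~\eqref{LS} are incremental forms of the Gramian relations in \cite[Theorem~4.7]{Kawano:22}; see~\cite{OM:89,DR:23} for linear counterparts. Up to the factor $\beta^2$, $W$ is the storage function in the proof of \cite[Theorem~4.2]{Kawano:22}.

The shortcut is~\eqref{LZ}. Inequality~\eqref{LX} bounds the output by the input, but the small-gain argument needs the opposite direction. The proof of \cite[Lemma~4.8]{Kawano:22} starts from the synthesis estimate and converts it into an output bound by an argument of~\cite{PF:97}. It then recovers the input by observing that two of its estimates come from the same Riccati inequality. In~\eqref{LZ}, the slack of that inequality has already cancelled. Thus the estimation error alone gives the bound~\eqref{Dxi} on $v$, and adding~\eqref{LX} gives the synthesis estimate~\eqref{DW}.\red
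\end{secrem}

\section{Example}\label{sec:ex}
The following unstable plant is covered by Theorem~\ref{thm:main}, although the same data fail the condition of Corollary~\ref{cor:kawano}. Take $n=2$, $r=1$, $\gamma=5/3$, $\beta=4/5$, $\varepsilon=1/10$, and $\Pi=\diag\{3/2,5/24\}$. For $x=(\eta_1,\eta_2)$, let $B=C^\top=(1,1)$ and
\begin{align*}
f(x)=\Big(A-\frac{\varepsilon}{2}I\Big)x-(\eta_1^3,\eta_2^3),\quad
A_{ij}:=\frac{\beta^2\pi_i\pi_j-1}{\pi_i+\pi_j}.
\end{align*}
The symmetric matrix $\partial f(0)$ has the positive diagonal entry $11/75-1/20$, so the origin of the uncontrolled plant is unstable.

With $P=Q=\Pi$, both $N(x)$ and the left-hand side of~\eqref{ricQ} equal $-6\diag\{\pi_1\eta_1^2,\pi_2\eta_2^2\}$. Since $\pi_i<\gamma$, Assumption~\ref{asm} holds with $R=-N$. Moreover, $\rho_1=2/\sqrt{37}$, and therefore
\begin{align*}
\theta=\frac{35}{6\sqrt{37}}<1<\frac{\sqrt{37}}{6}=\rho_1(1+\gamma\beta^{-1}).
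\end{align*}
By Theorem~\ref{thm:main}, the first-order controller~\eqref{controller} makes the origin GES.

\section{Conclusion}\label{sec:con}
We have derived the controller reduction theorem for GD $H_\infty$-balancing from three pointwise inequalities. The proof uses completion of squares and the Cauchy--Schwarz and triangle inequalities, and it improves the constants modestly. Beyond ensuring $f(0)=0$, oddness of the drift is used only once, in Lemma~\ref{lem:chain}. An extension to other drifts would have to replace that step.

\appendices
\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:key}}
\begin{IEEEproof}
We omit the arguments of $L_M$. Put $\mu:=\nu-F\delta$ and
\begin{align*}
J:=\int_0^1\partial f(b+\tau\delta)\,d\tau,\quad
s:=-\int_0^1\delta^\top N(b+\tau\delta)\delta\,d\tau.
\end{align*}
Then $s\ge0$ by~\eqref{ricP}. Also $g(a)-g(b)+B\nu=J\delta+B\mu$, so
\begin{align*}
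L_M=\delta^\top(MJ+J^\top M+\varepsilon M)\delta+2\mu^\top B^\top M\delta.
\end{align*}
The definition of $N$ gives the identity
\begin{align}
L_X&=|F\delta|^2-|\beta C\delta|^2+2\mu^\top F\delta-\beta^2s\nonumber\\
&=|\nu|^2-|h|^2-\beta^2s,\label{sq1}
\end{align}
which proves~\eqref{LX}.

Next, multiply~\eqref{ricQ} by $\Pi^{-1}$ on both sides, use $-R\preceq N$, and integrate along the same segment. With $q:=B^\top\Pi^{-1}\delta$, this gives
\begin{align}
L_{\Pi^{-1}}&\le|\beta C\delta|^2-|q|^2+2\mu^\top q-\gamma^{-2}s\nonumber\\
&\le|h|^2-\gamma^{-2}s.\label{sq2}
\end{align}
Since $L_M$ is linear in $M$, the sum of~\eqref{sq1} and~\eqref{sq2} proves~\eqref{LS}. Finally, multiply~\eqref{sq2} by $\beta^2\gamma^2=\gamma^2-1$ and subtract the identity~\eqref{sq1}. The terms in $s$ cancel, leaving~\eqref{LZ}.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:chain}}
\begin{IEEEproof}
Since $X$ and $S$ are diagonal, the gradient of $V_k$ with respect to $x_k$ lies in $\im E_k$. Its gradient with respect to $x_{k-1}$ is
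\begin{align*}
2(\sigma_k^2S+X)x_{k-1}+2(\sigma_k^2S-X)x_k.
\end{align*}
This lies in $\im E_{k-1}$, because $\sigma_k^2S_{kk}=X_{kk}$. Hence the projections in~\eqref{chain} can be omitted when $V_k$ is differentiated. As $g$ is odd, \eqref{LX} and~\eqref{LS} yield
\begin{align*}
\cD V_k&=L_X(x_k,x_{k-1},0)+\sigma_k^2L_S(x_k,-x_{k-1},2v)\\
&\le-|e_k|^2+4\sigma_k^2|v|^2,
\end{align*}
where $e_k:=H(x_k-x_{k-1})$. Multiply by $\rho_r/(2\sigma_k)$ and sum over $r<k\le n$. The claim follows because $e=\sum_ke_k$ and, by the Cauchy--Schwarz inequality, $|e|^2\le\rho_r\sum_k|e_k|^2/(2\sigma_k)$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:loop}}
\begin{IEEEproof}
From~\eqref{signals} and $F\hat x=-\beta^2u$, we have
\begin{gather*}
v-Fx_r=d_u+u,\qquad v-F\xi=d_u+\gamma^{-2}u,\\
\beta(y-C\hat x)=d_y+\beta C\xi.
\end{gather*}
Both $Z\xi$ and $Xx_r$ lie in $\im E_r$, so the projections can again be omitted. By~\eqref{LZ},
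\begin{align*}
\cD|\xi|_Z^2&=L_Z(x_r,\hat x,v)-2\gamma^2(\beta C\xi)^\top(d_y+\beta C\xi)\\
&\le\gamma^2|d_u+\gamma^{-2}u|^2-|v|^2\\
&\quad+\gamma^2\big(|d_y|^2-|d_y+\beta C\xi|^2\big),
\end{align*}
which proves~\eqref{Dxi}. By~\eqref{LX} and $g(0)=0$,
\begin{align*}
\cD|x_r|_X^2=L_X(x_r,0,v)\le|v|^2-|d_u+u|^2-\beta^2|Cx_r|^2.
\end{align*}
Adding this to~\eqref{Dxi} proves~\eqref{DW}, since
\begin{align*}
|\gamma d_u+\gamma^{-1}u|^2-|d_u+u|^2=\beta^2\gamma^2|d_u|^2-\beta^2|u|^2.
\end{align*}
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
Put $\kappa:=\gamma+\beta^{-1}$, so that $\theta=\rho_r\kappa$, and define
\begin{align*}
U:=V+\rho_r^2\Big(|\xi|_Z^2+\frac{\kappa}{\beta\gamma^2}W\Big).
\end{align*}
This quadratic form in $(\hat x,x_r,\dots,x_n)$ is positive definite: $W=0$ forces $x_r=\hat x=0$, and $V=0$ forces $x_r=\dots=x_n$. Its coefficients depend only on $\Pi$, $\gamma$, and $r$.

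By~\eqref{Dxi} and the triangle and Cauchy--Schwarz inequalities,
\begin{align*}
\cD|\xi|_Z^2+|v|^2&\le\big(\gamma|d|+\gamma^{-1}|z_r|\big)^2\\
&\le\kappa\big(\gamma|d|^2+\beta\gamma^{-2}|z_r|^2\big).
\end{align*}
By~\eqref{DW} and $\beta<1$,
\begin{align*}
\frac{\kappa}{\beta\gamma^2}\cD W\le\kappa\big(\beta^{-1}|d|^2-\beta\gamma^{-2}|z_r|^2\big).
\end{align*}
The two right-hand sides add up to $\kappa^2|d|^2$. Lemma~\ref{lem:chain} therefore gives
\begin{align}
\dot U+\varepsilon U\le\theta^2|d|^2-|e|^2.
\label{DU}
\end{align}

The right-hand side of~\eqref{loop1}--\eqref{chain} is a $C^1$ function of the state plus a linear function of $w$, so there is a unique maximal solution. Since $|d|\le|w|+|e|$ and $\theta<1$, maximizing over $|e|$ in~\eqref{DU} gives $\dot U\le\theta^2|w|^2/(1-\theta^2)$. Thus $U$ is bounded for $w\in L_2$, and the solution exists on $[0,\infty)$.

\begin{IEEEproof}[Proof of item 1)]
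All states vanish at $t=0$. Integrating~\eqref{DU} gives $\|e\|_T\le\theta\|d\|_T\le\theta(\|w\|+\|e\|_T)$ for every $T$, and hence
\begin{align*}
\|e\|\le\frac{\theta}{1-\theta}\|w\|.
\end{align*}
By~\eqref{signals}, $|(\beta d_u,d_y)|\le\beta|w|+|e|$ and $|z-z_r|\le|e|/\beta$. Integrating~\eqref{DW} now gives
\begin{align*}
\|z\|\le\|z_r\|+\frac{1}{\beta}\|e\|\le\gamma\|w\|+\frac{1+\gamma}{\beta}\|e\|,
\end{align*}
and~\eqref{gain} follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of item 2)]
If $w=0$, then $d=e$, and~\eqref{DU} gives $U(t)\le\exp(-\varepsilon t)U(0)$. The claim follows because $U$ is a positive definite quadratic form and the auxiliary states start at zero.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:kawano}}
\begin{IEEEproof}
Let $\theta_0:=\rho_r(1+\gamma\beta^{-1})<1$. Since
\begin{align*}
\theta_0-\theta=\rho_r(\gamma-1)(\beta^{-1}-1)>0,
\end{align*}
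Theorem~\ref{thm:main} applies. The constant in~\eqref{gainK} equals
\begin{align*}
\frac{\gamma+\theta_0}{\beta(1-\theta_0)}=\frac{\gamma}{\beta}+\frac{(1+\gamma)\theta_0}{\beta(1-\theta_0)},
\end{align*}
which exceeds the constant in~\eqref{gain} term by term.
\end{IEEEproof}

\end{document}
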